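# Dithering Lagrange Policies for Multi-Action Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrange Policy Q-learning (LPQL), due to Killian, Biswas, Shah and Tambe, learns the Q-values of a multi-action restless bandit on a grid of prices and acts at the grid point that minimizes the Lagrange bound. The grid is treated as a numerical error. However, the true minimizer is typically a kink, where Q-values are tied and the right policy is randomized, so rounding decides what is played. We ask what it decides. We prove that if the grid is shifted by a uniform random offset, the greedy policy at the grid minimizer meets the relaxed budget in expectation, with no error term, for every spacing and any number of resources. Its reward loss is at most linear in the spacing. With one resource, or with a unique optimal price, the loss is exactly zero on all sufficiently fine grids. Thus rounding solves a constrained MDP without evaluating the cost of any policy. The guarantee extends to learned tables and gives an asymptotically optimal policy under per-round budgets. Finally, we show that refining the grid cannot replace shifting it: LPQL can converge to never acting on arbitrarily fine fixed grids, and on grids finer than the sampling noise its correctness depends on experience replay.

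## 1 Introduction

In a *multi-action restless multi-armed bandit* (RMAB), a planner divides a budget among $N$ Markov processes by choosing an action for each in every round. The standard way to decouple the processes is to charge a price $\lambda$ per unit of cost. Killian et al. [1] turn this relaxation into a learning algorithm, LPQL. It runs Q-learning at each price in an equally spaced grid, finds the grid point with the smallest estimated Lagrange bound, and chooses actions from the Q-values there. Their guarantee is that finer grids approximate the bound better.

Approximating the bound says little about the policy, however. The bound is piecewise linear. Just left of its minimizer the greedy policy overspends, and just right of it the greedy policy underspends. The optimum mixes the two, with weights that the Q-values at the minimizer do not reveal. LPQL never computes these weights. This raises a question: *which policy does rounding the price select?*

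The answer is that, averaged over the position of the grid, rounding selects the optimal mixture. With one resource the reason is short. Let $J$ be the bound and $h$ the spacing. Away from $\lambda=0$, the minimizer over a randomly shifted grid is uniform on an interval $[a,a+h]$ with $J(a)=J(a+h)$. The mean slope of $J$ there is zero, and the slope of $J$ is the unspent budget. We make three contributions:

1. **We show that a dithered grid recovers the optimal randomized policy.** With any number of resources, the budgets hold in expectation at every spacing and the reward loss is $O(h)$. For almost every budget vector, the loss is zero once $h$ is small (Theorem 1).
2. **We carry this guarantee over to learning and to per-round budgets.** With LPQL's update unchanged, the learned policy becomes exact after finitely many steps (Theorem 2). Giving each arm its own offset yields asymptotic optimality for heterogeneous mixing arms, without indexability or a global attractor (Theorem 3).
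3. **We determine what other grids do.** A fixed grid can lose all the reward (Proposition 4). On a very fine grid with full replay, sampling noise supplies the offset (Theorem 5). Without replay, a grid finer than the noise can leave a permanent bias (Theorem 6).

## 2 Related Work

The Lagrangian relaxation of RMABs goes back to Whittle [2], and Hawkins [3] extended it to weakly coupled MDPs. Avrachenkov et al. [4] learn the optimal price on a second timescale, and prove asymptotic optimality for identical arms under a global attractor assumption. Hong et al. [5] avoid that assumption by serving arms in a fixed order, and Zhang et al. [6] obtain an $O(1/\sqrt N)$ gap per arm in this way for heterogeneous arms. Wu et al. [7] give a model-based learning version. These last three methods take their randomized single-arm policies from a linear program. Section 4.3 borrows their fixed service order.

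Recovering a policy from prices is a known difficulty in constrained reinforcement learning. Calvo-Fullana et al. [8] show that there may be no fixed price that induces the optimal policy. They keep adjusting the price from observed costs, with a loss bound proportional to the step size. Other remedies average the iterates of a dual method [9, 10] or regularize the Lagrangian [11, 12]. Closest to our approach, Parshakova et al. [13] collect responses to randomly perturbed prices and then optimize a convex combination of them. All of these methods use the resource consumption of candidate solutions. To our knowledge, Theorem 1 is the first exact recovery result that uses only comparisons of dual values and a single best response.

Random offsets are classical in quantization [14], and Kalai and Vempala [15] use a randomly shifted grid in online learning. With one resource, our argument rests on the identity between a difference quotient and an averaged derivative, as in Flaxman et al. [16]. With several resources, the selected price ranges over a region that depends on $J$ and can be long and thin, so a different argument is needed. Finally, Zhang et al. [17] show that ties change the fluctuations of Q-learning in a fixed MDP. Section 5.3 concerns a tie created by minimizing over the price.

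## 3 Preliminaries and Notations

Arm $i\in[N]$ is a finite MDP with start state $s^i$, rewards $r^i(s,a)\in[0,1]$ and cost vectors $c^i(s,a)\in[0,1]^K$. Every state has a passive action of cost zero. The budget is $B\in(0,N]^K$, with least entry $B_{\min}$, and the discount factor is $\beta\in(0,1)$. The setting of [1] has $K=1$, while $N=1$ gives a constrained MDP. Vector inequalities are coordinatewise.

A *policy* $\pi=(\pi^1,\dots,\pi^N)$ consists of one deterministic stationary policy per arm. Its normalized reward is
$$R(\pi)=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^t\sum_i r^i(s^i_t,a^i_t),$$
and its cost $C(\pi)\in[0,N]^K$ is defined in the same way. Let $Q^i(s,a,\lambda)$ and $V^i(s,\lambda)$ be the optimal values of arm $i$ for the reward $r^i-\lambda\cdot c^i$. With $L(\pi,\lambda)=R(\pi)+\lambda\cdot(B-C(\pi))$, the normalized Lagrange bound is
$$J(\lambda)=\lambda\cdot B+(1-\beta)\sum_iV^i(s^i,\lambda)=\max_\pi L(\pi,\lambda).\tag{1}$$
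Any policy that is greedy for the Q-values at $\lambda$ attains this maximum. By linear programming duality,
$$J^*:=\min_{\lambda\ge0}J(\lambda)=\max\{\mathbb E R(\pi):\ \pi\text{ random},\ \mathbb E C(\pi)\le B\}.\tag{2}$$
We call the right side the *relaxed problem*.

LPQL recomputes its price in every round and passes the Q-values to a knapsack, which maximizes their sum subject to the budget. Except in Proposition 4, we study the greedy policy at the price computed for the start state. Per-round budgets are restored in Section 4.3.

## 4 Algorithm: LPQL-Dither

### 4.1 Algorithm

For a spacing $h>0$ and an offset $u\in[0,1]^K$, define
$$\Lambda(h,u)=\{h(u+z):z\in\mathbb Z_{\ge0}^K\},\qquad m(h,u)=\min_{\lambda\in\Lambda(h,u)}J(\lambda).$$
The algorithm has three steps.

1. **Offset:** Draw $U$ uniformly from $[0,1)^K$, once.
2. **Q-update:** For each sample $(s,a,r,s')$ from arm $i$ and each $\lambda\in\Lambda(h,U)$, apply LPQL's update with step size $\alpha$:
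$$Q^i(s,a,\lambda)\leftarrow(1-\alpha)Q^i(s,a,\lambda)+\alpha\big[r-\lambda\cdot c^i(s,a)+\beta\max_{a'}Q^i(s',a',\lambda)\big].$$
3. **Read-out:** Choose a grid point minimizing the estimate of (1), and return a greedy policy there. Ties are broken arbitrarily.

Only finitely many grid points are needed. The slopes of $J$ in direction $k$ are at most $B_k$, so rounding a minimizer of $J$ upward gives
$$J^*\le m(h,u)\le J^*+h\|B\|_1.\tag{3}$$
The all-passive policy shows that $J(\lambda)\ge\lambda\cdot B$, and $J^*\le N$. Hence every grid minimizer has $z_k\le n_{lam}:=\lceil (N+h\|B\|_1)/(hB_{\min})\rceil$ for all $k$. We keep tables at these points and put $\lambda_{\max}=h(n_{lam}+1)$.

### 4.2 Theoretical Guarantees

A *selection* is a pair $(\lambda,\pi)$ in which $\lambda$ minimizes $J$ over the grid and $L(\pi,\lambda)=J(\lambda)$. The read-out from exact tables is a selection. We first show that the function $m$ determines its reward and cost.

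**Lemma 1.** *Fix $h$. For all $u\in(0,1)^K$ outside finitely many hyperplanes, all selections have the same reward $R$ and cost $C$, in total and arm by arm. Moreover, $m$ is differentiable at $(h,u)$, with*
$$\nabla_u m=h(B-C),\qquad m-h\,\partial_hm=R.$$

*Proof.* Only finitely many $z$ can be minimizers for spacings near $h$. Consider the finitely many affine functions $u\mapsto L(\pi,h(u+z))$, and discard every $u$ at which two non-identical ones agree.

At a remaining $u$, any two selections give identical functions, so they have the same cost $C$. Each is optimal at its own price, so they also have the same reward $R$. Thus $J(\lambda)=R+\lambda\cdot(B-C)$ near every minimizing grid point, and $z\cdot(B-C)$ is the same at all of these points. The other grid points stay non-minimal under small perturbations. Therefore
$$m(h',u')=R+h'(u'+z)\cdot(B-C)$$
near $(h,u)$, for any minimizing $z$. This gives both formulas.

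Finally, $J$ equals $R+\lambda\cdot(B-C)$ on a convex set that has all the grid minimizers in its interior. The convex functions $V^i(s^i,\cdot)$ have an affine sum on this set, so each is affine there. Its intercept and slope determine the reward and cost of arm $i$ in any selection. ∎

The next lemma is a lattice form of Kneser's inequality for parallel volumes [18].

**Lemma 2.** *If $D\subset\mathbb R^K$ is compact and convex, then $h^K\,\mathbb P\big(h(U+\mathbb Z^K)\text{ meets }D\big)$ is nondecreasing in $h$.*

*Proof.* Let $D^h$ be the set of $x\in D$ such that $x-hz\notin D$ for every lexicographically positive $z\in\mathbb Z^K$. If the shifted lattice meets $D$, then exactly one of its points lies in $D^h$, namely its lexicographically first point in $D$. Otherwise none does. The expected number of lattice points in $D^h$ is $\operatorname{vol}(D^h)/h^K$, so the quantity in the lemma equals $\operatorname{vol}(D^h)$.

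If $h<h'$ and both $x$ and $x-h'z$ lie in $D$, then $x-hz\in D$ by convexity. Hence $D^h\subseteq D^{h'}$. ∎

**Theorem 1.** *Let $\pi_U$ be the policy of any selection on $\Lambda(h,U)$.*

*(a) For every $h>0$, $\ \mathbb E\,C(\pi_U)\le B$.*

*(b) For every $h>0$, $\ \mathbb E\,R(\pi_U)\ge J^*-Kh\|B\|_1$.*

*(c) Suppose that $K=1$, or that $J$ has a unique minimizer over $\lambda\ge0$. The latter holds for almost every $B$. Then there is $h_0>0$ such that $\mathbb E\,R(\pi_U)=J^*$ for all $h\le h_0$. That is, the law of $\pi_U$ solves the relaxed problem exactly.*

*Proof.* **(a)** The function $m(h,\cdot)$ is Lipschitz on $[0,1]^K$. By Lemma 1 and Fubini's theorem,
$$h\,\mathbb E[B_k-C_k(\pi_U)]=\int\Big(m(h,u)\big|_{u_k=1}-m(h,u)\big|_{u_k=0}\Big)\,du_{-k}.\tag{4}$$
The grid with $u_k=1$ is obtained from the grid with $u_k=0$ by deleting the points with $\lambda_k=0$. So the integrand is nonnegative, and it is zero if no deleted point is a minimizer.

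**(b)** Let $\bar m(h)=\mathbb E\,m(h,U)$. Since $m$ is locally Lipschitz in $h$, uniformly in $u$, Lemma 1 and dominated convergence show that $\bar m$ is differentiable and
$$\mathbb E\,R(\pi_U)=\bar m(h)-h\bar m'(h)\ge J^*-h\bar m'(h).$$
For $y\ge0$, let $F_h(y)=\mathbb P(m(h,U)\le J^*+y)$. This is the probability that $h(U+\mathbb Z^K)$ meets the compact convex set $\{\lambda\ge0:J(\lambda)\le J^*+y\}$. For $h'>h$, Lemma 2 gives $F_{h'}\ge(h/h')^KF_h$. By (3), both functions equal $1$ for $y\ge h'\|B\|_1$. Therefore
$$\bar m(h')-\bar m(h)=\int_0^\infty(F_h-F_{h'})\,dy\le h'\|B\|_1\big(1-(h/h')^K\big)\le K\|B\|_1(h'-h).$$
Thus $\bar m'(h)\le K\|B\|_1$, which proves (b).

**(c)** Every minimizer of $J$ is a supergradient of the concave function $B\mapsto J^*$. So the minimizer is unique for almost every $B$.

Let $\lambda^*$ be the unique minimizer. It has a neighborhood in which every policy optimal at $\lambda$ is also optimal at $\lambda^*$, and in which $\lambda_k>0$ whenever $\lambda_k^*>0$. By (3), for small $h$ this neighborhood contains all grid minimizers, for every $u\in[0,1]^K$. The first property gives
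$$R(\pi_U)=J^*-\lambda^*\cdot(B-C(\pi_U)).$$
The second makes (4) vanish whenever $\lambda^*_k>0$. Taking expectations gives $\mathbb ER(\pi_U)=J^*$.

If $K=1$ and the minimizer is not unique, then $J=J^*$ on an interval. For small $h$ the grid has a point in its interior, where every optimal policy has $C=B$ and $R=J^*$. Lemma 1 finishes the proof. ∎

The bounds on the rewards were used only to specify $n_{lam}$. On the full grid, Theorem 1 holds for arbitrary real rewards.

We now allow learned tables, which may depend on $U$. Let $\eta_t$ be the largest error of any table entry at time $t$, and let $(\lambda_t,\pi_t)$ be the read-out. Q-learning gives $\eta_t\to0$ almost surely if each state-action pair is updated with steps in $[0,1]$ satisfying $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ [19].

**Theorem 2.** *(a) If $\eta_t\to0$ almost surely, then almost surely $(\lambda_t,\pi_t)$ is a selection for all large $t$. There is a constant $\kappa$, depending on the instance and $h$, such that for all $t$ and $\eta>0$,*
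$$\mathbb P\big((\lambda_t,\pi_t)\text{ is not a selection}\big)\le\kappa\eta+\mathbb P(\eta_t>\eta).$$

*(b) Let $K=1$ and $0<\eta\le h\le1$, and put $\varepsilon=8N\sqrt{\eta/h}+N\,\mathbb P(\eta_t>\eta)$. On every instance,*
$$\mathbb E|C(\pi_t)-C(\pi_U)|\le\varepsilon,\qquad \mathbb ER(\pi_t)\ge\mathbb ER(\pi_U)-(1+\lambda_{\max})\varepsilon.$$

*Proof.* The estimated bound is within $N\eta_t$ of $J$ on the grid. Each action of $\pi_t$ has a true Q-value within $2\eta_t$ of the best one, and these losses add up with discounting. Hence
$$J(\lambda_t)\le m(h,U)+2N\eta_t,\qquad L(\pi_t,\lambda_t)\ge J(\lambda_t)-2N\eta_t.\tag{5}$$

**(a)** For each of the finitely many pairs $(z,\pi)$, write $\lambda=h(u+z)$ and set
$$\Gamma_{z,\pi}(u)=[J(\lambda)-m(h,u)]+[J(\lambda)-L(\pi,\lambda)].$$
This is nonnegative and vanishes exactly for selections. By (5), the read-out has $\Gamma\le4N\eta_t$. It is therefore a selection once $4N\eta_t$ is below the least positive value among the $\Gamma_{z,\pi}(U)$.

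Each $\Gamma_{z,\pi}$ is affine on finitely many polytopes. On each polytope, the set $\{0<\Gamma_{z,\pi}\le x\}$ is either empty for small $x$ or contained in a slab of width $O(x)$. A union bound gives $\kappa$.

**(b)** Extend $J$ to $\mathbb R$ by (1), and let $g$ be its right derivative. The function
$$\Delta(\lambda)=\frac{J(\lambda+h)-J(\lambda)}h$$
is the mean of $g$ on $[\lambda,\lambda+h]$. It is nondecreasing and $(N/h)$-Lipschitz. With $\delta=2N\eta$, define
$$a^-=\min\{\lambda\ge0:\Delta(\lambda)\ge-\delta/h\},\qquad a^+=\max\big(\{0\}\cup\{\lambda\in[0,\lambda_{\max}]:\Delta(\lambda)\le\delta/h\}\big).$$
Then $\Delta(a^+)-\Delta(a^-)\le2\delta/h$, because either $\Delta(a^+)\le\delta/h$ or $a^+=a^-=0$. Let $\lambda^\pm$ be the grid point in $[a^\pm,a^\pm+h]$. It is almost surely unique, and it is uniform on that interval.

Suppose $\eta_t\le\eta$. By (5), no neighboring grid point improves on $\lambda_t$ by more than $\delta$. Hence $\lambda^-\le\lambda_t\le\lambda^+$. For $\rho>0$, combining (5) with $L(\pi_t,\lambda_t\pm\rho)\le J(\lambda_t\pm\rho)$ gives
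$$g(\lambda^--\rho)-\delta/\rho\ \le\ B-C(\pi_t)\ \le\ g(\lambda^++\rho)+\delta/\rho.$$
The same bounds hold almost surely for $\pi_U$, without the terms $\delta/\rho$. So the event $\eta_t\le\eta$ contributes at most
$$\Delta(a^++\rho)-\Delta(a^--\rho)+\frac\delta\rho\le\frac{2\delta}h+\frac{2N\rho}h+\frac\delta\rho$$
to $\mathbb E|C(\pi_t)-C(\pi_U)|$. For $\rho=\sqrt{\eta h}$ this is at most $8N\sqrt{\eta/h}$.

On the same event, $L(\pi_t,\lambda_t)\ge L(\pi_U,\lambda_t)-\delta$, so
$$R(\pi_U)-R(\pi_t)\le\lambda_{\max}|C(\pi_t)-C(\pi_U)|+\delta.$$
Off the event, the cost and reward differences are at most $N$. Since $\delta\le8N\sqrt{\eta/h}$, both claims follow. ∎

### 4.3 Extending LPQL-Dither to Per-Round Budgets

A common offset makes all arms overspend or underspend together. Independent offsets make their errors cancel. We measure performance by long-run average reward, as in the experiments of [1]. Let $\mathrm{OPT}$ be its optimum when the total cost must be at most $B$ in every round.

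**Assumption 1.** There is an integer $\tau\ge1$ such that each arm, under each deterministic stationary policy and from each state, is within total variation distance $2^{-\lfloor t/\tau\rfloor}$ of a unique stationary distribution after $t$ steps.

Let $d=\sqrt{2N\ln(KN\tau)}$, and reduce each budget by $5d$ to obtain $B'$. Each arm $i$ draws its own offset $U^i$, computes a selection for budget $B'$ on $\Lambda(h,U^i)$, and keeps the $i$th component $\pi^i$. In every round the arms are visited in the order $1,\dots,N$. Arm $i$ receives the action requested by $\pi^i$ if it fits in what remains of $B$, and is passive otherwise.

**Theorem 3.** *Suppose that Assumption 1 holds, $N\ge2$ and $5d<B_{\min}$. Choose $1-\beta\le1/(2\tau\sqrt N)$ and $h\le1/(K^2\sqrt N)$. This policy never exceeds the budget, and in every round $t\ge N\tau\lceil\log_2N\rceil$ its expected reward is at least*
$$\mathrm{OPT}-12\,dN/B_{\min}.$$

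*Proof Sketch.* By Theorem 1 and independence, the stationary costs of the chosen policies fit in $B$ with room to spare. Once the first $i$ arms have mixed, there is room to serve arm $i+1$ until it mixes too. The full proof is in Appendix A.

For budgets proportional to $N$, the gap per arm is $O(\sqrt{\log N/N})$. This is a logarithmic factor above the rate of [6]. What is new is that it comes from single-timescale Q-learning, with no transition model or linear program. By Theorem 2(a), convergent learned tables supply the required selections after finitely many updates.

### 4.4 LPQL-Dither Limitations

As with any mixture of policies, Theorem 1 holds in expectation, and a single draw may overspend. The grid has size exponential in $K$. Theorem 3 needs tables on $N$ grids and a bound on $\tau$.

## 5 Results for Other Grids

One might expect a fine enough grid to make the offset unnecessary. We test this in three settings.

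### 5.1 Fixed Grids

Take $N$ identical arms with states $\{0,1\}$ and reward equal to the state. The active action costs $1$ and leads to state $1$ with probability $p$. The passive action leads to state $0$. For an integer budget $0<B<N$, the optimal policy earns $Bp$ per round.

**Proposition 4.** *Run LPQL, including its knapsack, with exact tables on the grid $\{0,h,\dots,\lambda_{\max}\}$, where $h=\lambda_{\max}/n_{lam}$ and $\lambda_{\max}>\beta p$. If the fractional part of $\beta p/h$ exceeds $B/N$, then LPQL never acts. If $\beta p/\lambda_{\max}$ is irrational, this happens for a set of $n_{lam}$ of density $1-B/N$.*

*Proof.* In both states, $Q(s,1,\lambda)-Q(s,0,\lambda)=\beta p-\lambda$. Up to a constant depending on the current states,
$$J(\lambda)=\lambda B+N(\beta p-\lambda)^+.$$
Let $\phi$ be the fractional part of $\beta p/h$. The grid points to the left and right of $\beta p$ exceed $J^*$ by $(N-B)\phi h$ and $B(1-\phi)h$, respectively. The right one is strictly better exactly when $\phi>B/N$. At that price acting has the lower Q-value, so the knapsack leaves every arm passive. The density follows from Weyl's equidistribution theorem. ∎

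For example, [1] uses $N=16$, $B=4$, $\lambda_{\max}=3$ and $n_{lam}=3000$ in one experiment. With these settings and the arms above, $\beta=0.95$ and $p=0.75$ give $\phi=1/2$, and hence zero long-run reward.

### 5.2 Fine Grids with Replay

Suppose each state-action pair of each arm is sampled $n$ times. Observed rewards of costly actions carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$, and other rewards are observed exactly. Replaying the samples to convergence yields the exact tables of the empirical model. Let $\hat\pi$ be their read-out on the *unshifted* grid $h\mathbb Z^K_{\ge0}$, with a fixed tie-breaking rule.

**Theorem 5.** *With constants depending only on the instance and $\sigma$, for every $k$,*
$$\mathbb EC_k(\hat\pi)\le B_k+O(n^{-1/2}+h\sqrt n),\qquad\mathbb ER(\hat\pi)\ge J^*-O(n^{-1/2}+h\sqrt n).$$

*Proof.* Let $\hat R,\hat C,\hat J,\hat J^*$ refer to the empirical model. Let $e_n$ be the largest of $|\hat R(\pi)-R(\pi)|$ and $\|\hat C(\pi)-C(\pi)\|_\infty$ over all $\pi$. It is bounded by a constant times the errors in the empirical rewards and transitions, so $\mathbb Ee_n=O(n^{-1/2})$.

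Mix a solution of (2) with the all-passive policy, giving the latter weight $\min(1,e_n/B_{\min})$. This mixture is feasible in the empirical model. Hence $\hat J^*\ge J^*-(1+N/B_{\min})e_n$.

Draw an independent $U$, subtract $hU\cdot c^i(s,a)$ from each empirical reward, and let $\pi'$ be the resulting read-out on the unshifted grid. The modified tables at $hz$ are the empirical tables at $h(U+z)$, and the modified bound is $\hat J(h(U+z))-hU\cdot B$. So $\pi'$ belongs to a selection for the empirical model on $\Lambda(h,U)$. Applying Theorem 1 conditionally on the data gives
$$\mathbb EC_k(\pi')\le B_k+O(n^{-1/2}),\qquad \mathbb ER(\pi')\ge J^*-O(n^{-1/2}+h).$$

The empirical rewards of costly actions are Gaussian with covariance $\sigma^2I/n$, independently of the transitions. Shifting them by $O(h)$ changes their law by $O(h\sqrt n)$ in total variation. The laws of $\pi'$ and $\hat\pi$ differ by no more than this, and $R$ and $C$ are bounded. ∎

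Thus, with $h=1/n$, a deterministic algorithm that outputs a deterministic policy solves the relaxed problem in expectation up to $O(n^{-1/2})$. The data do the randomizing.

### 5.3 Fine Grids without Replay

Consider one arm that moves deterministically from *wait* to *decide* to an absorbing state. The only non-passive action is at *decide*. It costs $1$ and pays $1/2$, observed with $\mathcal N(0,1)$ noise. All other rewards are zero. With $B=\theta\beta(1-\beta)$ and $0<\theta<1$, the relaxed optimum acts with probability $\theta$.

Start the tables at zero and update them synchronously, using each sample once, with steps $\alpha_t=t^{-\omega}$ for some $\omega\in(1/2,1]$.

**Theorem 6.** *Read out at time $t$ on a grid, shifted or not, that covers $[0,1]$ with spacing $h_t=o(\sqrt{\alpha_t})$.*

*(a) If $\omega=1$, the probability of acting tends to $\theta$, for every $\theta$.*

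*(b) If $\omega<1$, there is an open interval of $\theta$ on which the lower limit of this probability exceeds $\theta$.*

*Proof Sketch.* The table at *wait* averages earlier tables at *decide*, so the selected price is a quantile of past reward estimates. The arm acts when the current estimate ranks in the top $\theta$ fraction of them. For $\omega=1$, this rank converges to the time a Brownian bridge spends above zero, which is uniform. For $\omega<1$, the limit has a strictly larger variance. The full proof is in Appendix B.

On this instance $\mathbb E\eta_t=O(\sqrt{\alpha_t})$. So by Theorem 2(b), a dithered grid is asymptotically correct whenever $\sqrt{\alpha_t}\ll h_t\ll1$. For $\omega<1$, Theorem 6 shows that this threshold is sharp in order.

## 6 Conclusion

The grid in LPQL decides which of the tied policies is played. When its position is uniformly random, it makes this decision with the probabilities that the budget requires, for any number of resources. With ordinary Q-learning, the grid should therefore be shifted at random and kept coarser than the learning error. It remains open whether the factor $K$ in Theorem 1(b) can be removed.

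## A Proof of the Per-Round Guarantee

*Proof of Theorem 3.* Write $J^*(B)$ for the value (2) at budget $B$. For a policy of arm $i$, let $R_i,C_i$ be its normalized discounted reward and cost, and let $\bar R_i,\bar C_i$ be their stationary counterparts. By Assumption 1, corresponding entries differ by at most
$$(1-\beta)\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau(1-\beta)\le N^{-1/2}.$$

**Upper bound on OPT.** Let $\lambda^*$ minimize the bound for budget $B$. Then $\lambda^*\cdot B\le N$, so $\|\lambda^*\|_1\le N/B_{\min}$. In a finite MDP, a deterministic stationary policy maximizes average reward among all history-dependent policies [20]. Therefore
$$\mathrm{OPT}\le\lambda^*\cdot B+\sum_i\max_{\pi^i}(\bar R_i-\lambda^*\cdot\bar C_i)\le J^*(B)+\sqrt N\,(1+N/B_{\min}).\tag{6}$$

**The chosen policies.** By Lemma 1, the pair $(R_i,C_i)$ of the chosen $\pi^i$ is almost surely a function of $U^i$. These pairs are thus independent, and each has the law it would have under a common offset. Theorem 1 gives
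$$\mathbb E\sum_iC_i\le B',\qquad \mathbb E\sum_iR_i\ge J^*(B')-\sqrt N.$$
Mixing with the all-passive policy shows that $J^*(B')\ge(1-5d/B_{\min})J^*(B)$. Hence
$$\mathbb E\sum_i\bar R_i\ge J^*(B)-5dN/B_{\min}-2\sqrt N.\tag{7}$$
By Hoeffding's inequality, except with probability $Ke^{-2d^2/N}\le1/N$,
$$\sum_i\bar C_{i,k}\le B'_k+d+\sqrt N\quad\text{for all }k.\tag{8}$$

**Execution.** Condition on policies satisfying (8). Let $\ell=\tau\lceil\log_2N\rceil$, fix $t\ge N\ell$, and set $t_i=t-(N+1-i)\ell$. Generate transitions from independent random numbers, one per arm and round. At time $t_i$, start a *shadow* of arm $i$ in that arm's current state. The shadow uses the arm's random numbers but always follows $\pi^i$. Call it *mature* from time $t_i+\ell$ onward.

Fix a round $t'\in[t_1,t]$. Given the history up to $t'-\ell$, the shadows that are mature at $t'$ are independent, and each is within $1/N$ of stationarity. By (8) and Hoeffding's inequality, except with probability $(KN\tau)^{-4}$ their total cost of type $k$ is at most
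$$B'_k+2d+\sqrt N+1\le B_k-1,$$
where we used $d\ge\sqrt N\ge1$. There are $N\ell+1\le N^2\tau$ such rounds. So with probability at least $1-1/N$, this bound holds for all of them and all $k$.

In each of these rounds, the arms with shadows form an initial segment of the service order, and at most one shadow is immature. On the above event, induction on the round shows that all these arms agree with their shadows and receive their requested actions. At time $t$ every shadow is mature. The expected reward in round $t$ is therefore at least $\sum_i\bar R_i-2$.

Removing the conditioning on (8) loses at most $1$ more. By (6) and (7), the gap is at most
$$(5d+\sqrt N)N/B_{\min}+3\sqrt N+3\le12\,dN/B_{\min}.\qquad∎$$

## B Proof of the Limit Law without Replay

*Proof of Theorem 6.* Let $\zeta_t$ be the reward noise, and set $X_0=0$ and $X_t=(1-\alpha_t)X_{t-1}+\alpha_t(\frac12+\zeta_t)$. Since $\alpha_1=1$, the two Q-values at *decide* are $X_t-\lambda$ and $0$ for $t\ge1$.

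Put $G_0=0$ and $G_t=\prod_{j=2}^t(1-\alpha_j)^{-1}$, so that $G_t-G_{t-1}=\alpha_tG_t$. For $v\in(0,1)$, let $k(v)$ be the largest $k$ with $G_k<vG_t$. Unrolling the update at *wait* shows that the learned bound is
$$\beta(1-\beta)\Big[\theta\lambda+\int_0^1(X_{k(v)}-\lambda)^+\,dv\Big].$$
Its right slope has the sign of $\theta-\Xi_t(\lambda)$, where $\Xi_t(\lambda)=\operatorname{Leb}\{v:X_{k(v)}>\lambda\}$.

With probability tending to one, $2h_t<X_t<1-2h_t$. On this event, convexity gives two implications. If $\Xi_t(X_t-2h_t)<\theta$, every grid minimizer is below $X_t$ and the arm acts. If $\Xi_t(X_t+2h_t)>\theta$, every grid minimizer is above $X_t$ and the arm is passive.

**The limiting rank.** Let $A_k=\sum_{j\le k}\alpha_j^2G_j^2$. The sequence $(X_k-\frac12)_{k\ge1}$ has the law of $(W(A_k)/G_k)_{k\ge1}$ for a Brownian motion $W$. For fixed $v$, we have $k(v)\to\infty$ and $G_{k(v)}/G_t\to v$.

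If $\omega=1$, then $A_k=G_k=k$. If $\omega<1$, then $\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$, so
$$\alpha_kG_k^2-\alpha_{k-1}G_{k-1}^2\sim2\alpha_k^2G_k^2,$$
and summing gives $A_k\sim\alpha_kG_k^2/2$. In this case $(t-k(v))\alpha_t\le\ln(G_t/G_{k(v)})=O(1)$, so $\alpha_{k(v)}/\alpha_t\to1$.

In both cases, $A_t\asymp\alpha_tG_t^2$ and $A_{k(v)}/A_t\to v^q$, with $q=1$ for $\omega=1$ and $q=2$ for $\omega<1$.

Discard the set where $k(v)=0$, which has length $1/G_t\to0$. By Brownian scaling, $\Xi_t(X_t\pm2h_t)$ then has the law of
$$\operatorname{Leb}\Big\{v:\ W\Big(\frac{A_{k(v)}}{A_t}\Big)>\frac{G_{k(v)}}{G_t}\Big(W(1)\pm\frac{2h_tG_t}{\sqrt{A_t}}\Big)\Big\}.$$
Here $h_tG_t/\sqrt{A_t}\to0$. Let $Z_q(v)=W(v^q)-vW(1)$, whose zero set almost surely has measure zero. By continuity of $W$ and dominated convergence, both variables converge in law to
$$\Xi^{(q)}=\operatorname{Leb}\{v\in(0,1):Z_q(v)>0\}.$$
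Consequently,
$$\mathbb P(\Xi^{(q)}<\theta)\le\liminf_t\mathbb P(\text{act})\le\limsup_t\mathbb P(\text{act})\le\mathbb P(\Xi^{(q)}\le\theta).\tag{9}$$

**Comparing the limits.** The process $Z_1$ is a Brownian bridge. By Lévy's theorem [21], the time it spends above zero is uniform on $[0,1]$. This proves (a).

For $0<w<v<1$, direct computation gives the correlation $\rho_q$ of $Z_q(w)$ and $Z_q(v)$:
$$\rho_1=\sqrt{\frac{w(1-v)}{v(1-w)}},\qquad \rho_2=\frac{w+v}{2\sqrt{wv}}\,\rho_1>\rho_1.$$
For centered jointly Gaussian variables with correlation $\rho$, the indicators of positivity have covariance $\arcsin(\rho)/(2\pi)$, by Sheppard's formula. Hence
$$\operatorname{Var}\Xi^{(2)}=\frac1\pi\iint_{w<v}\arcsin\rho_2\,dw\,dv>\operatorname{Var}\Xi^{(1)}=\frac1{12}.$$
So $\Xi^{(2)}$ has mean $1/2$ but is not uniform. Its distribution function $F$ has integral $1/2$ over $[0,1]$ and is not the identity. Thus $F(\theta_0)>\theta_0$ for some $\theta_0\in(0,1)$. For every $\theta\in(\theta_0,F(\theta_0))$, (9) gives $\liminf_t\mathbb P(\text{act})\ge F(\theta_0)>\theta$. This proves (b). ∎

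**Size of the learning error.** It remains to justify the remark after Theorem 6. We have $\mathbb E|X_t-\frac12|\le\sqrt{A_t}/G_t=O(\sqrt{\alpha_t})$. Uniformly in $\lambda$, the error at *wait* is at most $\int_0^1|X_{k(v)}-\frac12|\,dv$. The mean $y_t$ of this integral satisfies
$$y_t\le(1-\alpha_t)y_{t-1}+O(\alpha_t^{3/2}).$$
Since $\sqrt{\alpha_{t-1}/\alpha_t}\le1+\frac34\alpha_t$ for large $t$, induction gives $y_t=O(\sqrt{\alpha_t})$. Hence $\mathbb E\eta_t=O(\sqrt{\alpha_t})$.
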